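# Dominant Delayed Damping in the Swing Equation: Infinitely Many Attracting Tori for Generic Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the swing equation on the cylinder, with delayed damping that exceeds the instantaneous damping, and ask whether only finitely many attractors can coexist at a given delay. The answer is negative. There is an explicit delay $\tau_*$ at which, for every torque outside a discrete set, infinitely many attracting invariant two-tori coexist and every solution has bounded frequency. For these torques, both the number of amplitude shells that contain an attracting torus and the largest frequency on compact invariant sets are asymptotic to explicit multiples of $|\tau-\tau_*|^{-1/2}$. This holds on both sides of $\tau_*$. The parameters of Scholl, Gröll and Hagenmeyer satisfy the assumptions. For integer-resonant torques we obtain infinitely many limit cycles at $\tau_*$, and the exponent $1/2$ fails.

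> A pendulum that whirls rapidly back and forth feels its restoring force mainly at the moments when it reverses direction. At one particular delay, the damping terms neither amplify nor attenuate such a motion. The small kicks received at the reversals then determine its fate. Their interference selects an infinite ladder of stable amplitudes.

## I. Introduction

The swing equation with delayed damping,

$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+\sin y(t)=w,\tag{1}$$

models a generator under delayed frequency control [1, 2]. Throughout, $0<a<\tilde a$ and $w\ge0$. Scholl, Gröll and Hagenmeyer [1] study the parameters

$$a=0.025,\qquad \tilde a=0.0625,\qquad w=0.125.\tag{2}$$

They show that all Hopf branches start towards larger delays, and they observe more coexisting limit cycles as $\tau$ grows. This suggests a gradual accumulation of attractors as $\tau\to\infty$. *Can the number of attractors already be infinite at a finite delay?*

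We show that it can. Put

$$b=a+\tilde a,\quad \Omega=\frac wb,\quad \omega_*=\sqrt{\tilde a^2-a^2},\quad \tau_*=\frac{\arccos(-a/\tilde a)}{\omega_*},\quad \nu=\frac{\Omega}{\omega_*}.\tag{3}$$

The delay $\tau_*$ occurs in [1] as a fold-Hopf delay for the special torque $w=1$. We prove that, for all $w$ outside a discrete set, equation (1) has infinitely many attracting tori at $\tau=\tau_*$. We also determine asymptotically how far this family extends for nearby delays. The result covers (2), where $\tau_*\approx34.6$.

Earlier work on multistability in this setting concerns consecutive Hopf bifurcations [1, 3] or the reappearance of periodic orbits, whose number grows linearly with the delay [4]. Infinite families of cycles are known in other equations:

- Fiedler et al. [5] prove that the delayed Duffing oscillator has infinitely many stable periodic orbits, following [6]. That equation is undamped and has a superlinear restoring force.
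- Krasnosel'skii [7] obtains unbounded sequences of cycles in autonomous control systems.
- Infinitely many nested attractors are studied under the name megastability. López and Valani [8] find nested cycles in oscillators with memory by first order averaging.

The mechanism here is different. The torque makes the mean angle drift, so first order averaging gives no amplitude selection for nonresonant torques. The selection occurs at second order and produces tori. Its coefficient is a sum over the *stable* characteristic roots, so it would vanish if those modes were discarded.

We borrow two techniques. The reduction to oscillatory integrals dominated by turning points is used by Klimenko and Romaskevich [9] for the Josephson equation with a large prescribed forcing. Invariant circles are constructed by the graph transform familiar from the Neimark–Sacker theorem [10, Section 6].

Section II introduces coordinates adapted to large oscillations. Section III states the amplitude equation and derives the results from it. The Appendix proves the amplitude equation.

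### A. Notation and Preliminaries

We write $v_t(s)=v(t+s)$ for $s\in[-\tau,0]$. The state of (1) is
$$(y(t),\dot y_t)\in\mathbb S^1\times C([-\tau,0],\mathbb R),\qquad \mathbb S^1=\mathbb R/2\pi\mathbb Z.$$
A set is *invariant* if it is a union of orbits defined for all $t\in\mathbb R$. A compact invariant set is *attracting* if it is Lyapunov stable and attracts a neighborhood. A *torus* is a set homeomorphic to $\mathbb S^1\times\mathbb S^1$.

The symbol $O_k(\phi)$ denotes a $C^k$ function whose derivatives of orders $0,\dots,k$ are $O(\phi)$. We write $O_\infty(\phi)$ if this holds for every $k$. Constants may depend on $a,\tilde a,w$, but are uniform for $\tau$ near $\tau_*$.

Let
$$\chi(z)=z+a+\tilde ae^{-z\tau}.$$
We use three standard facts.

1. The semiflow of (1) is jointly $C^1$ in time and state for $t>\tau$ [11].
2. A linear delay semigroup decays exponentially on the spectral complement of a finite set of roots if all remaining roots have negative real part [11, Chapter 7].
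3. All zeros of $\chi$ have negative real part if $\tau<\tau_*$. Some zero has positive real part if $\tau>\tau_*$ [12].

## II. Basic Analysis

With $v=\dot y-\Omega$, equation (1) becomes

$$\dot v(t)=-av(t)-\tilde av(t-\tau)-\sin y(t).\tag{4}$$

At large amplitude, the sine is a bounded perturbation of a linear equation with characteristic function $\chi$.

### A. Spectrum of the Linear Part

**Lemma II.1 (Characteristic Roots).** *Let $\tilde a\tau>1$, which holds near $\tau_*$ and for all larger delays. The zeros of $\chi$ are simple and form pairs $\lambda_k,\bar\lambda_k$, $k\ge0$, with*
$$2\pi k<\tau\operatorname{Im}\lambda_k<2\pi k+\pi.$$
*Their real parts decrease strictly with $k$. At $\tau=\tau_*$ we have $\lambda_0=i\omega_*$.*

*Proof.* For a zero $\lambda$, put $z=\tau(\lambda+a)=x+is$. Then $ze^z=-q$, where $q=\tilde a\tau e^{a\tau}>1$. There is no real solution, and hence $\chi'(\lambda)=1+z\ne0$.

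For $s>0$, the equation is equivalent to
$$x=-s\cot s,\qquad \frac{s}{\sin s}e^{-s\cot s}=q,$$
which forces $\sin s>0$. On $(2\pi k,2\pi k+\pi)$, the left side of the second equation has logarithmic derivative $((1-s\cot s)^2+s^2)/s>0$. It increases to $\infty$, starting from $0$ if $k\geq1$ and from $1/e$ if $k=0$. Each interval therefore contains exactly one solution.

The ordering follows because $s^2=q^2e^{-2x}-x^2$ decreases strictly in $x$. Finally, at $\tau_*$ we have $\chi(i\omega_*)=0$ and $0<\omega_*\tau_*<\pi$. ∎

From now on, write
$$\lambda=\lambda_0=\mu+i\omega,\quad T=\frac\pi\omega>\tau,\quad \alpha=\Omega T,\quad r_k=\frac{2}{\lambda_k\chi'(\lambda_k)},\quad r=r_0.$$
We have $\chi'(\lambda)=1+\tau(a+\lambda)$ and $d\lambda/d\tau=-\lambda(\lambda+a)/\chi'(\lambda)$. At $\tau=\tau_*$ this gives

$$\alpha=\pi\nu,\qquad \frac{d\mu}{d\tau}=\frac{\omega_*^2}{|\chi'(i\omega_*)|^2},\qquad \operatorname{Re}r=-\frac{2\tau_*}{|\chi'(i\omega_*)|^2}.\tag{5}$$

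Let $g$ be the impulse response of the linear part. It solves $\ddot g+a\dot g+\tilde a\dot g(\cdot-\tau)=0$, with $g=0$ on $(-\infty,0]$ and $\dot g(0+)=1$. Its Laplace transform is $1/(z\chi(z))$. By the residue expansion [13, Chapter 4], its decaying part is

$$g_s(t):=g(t)-\frac1b-\operatorname{Re}(re^{\lambda t})=\sum_{k\ge1}\operatorname{Re}(r_ke^{\lambda_kt}),\tag{6}$$

where the series representation is used for $t>\tau$. The coefficient that governs large oscillations is

$$K(\nu)=\sum_{m=1,3,5,\dots}g_s(mT)\cos(m\pi\nu),\qquad\text{evaluated at }\tau=\tau_*.\tag{7}$$

### B. State Space Description

Define
$$\ell_z(\varphi)=\varphi(0)-\tilde a\int_{-\tau}^0e^{-z(s+\tau)}\varphi(s)\,ds.$$
Direct calculation gives
$$\ell_z(e^{z'\cdot})=\frac{\chi(z')-\chi(z)}{z'-z},\qquad \frac d{dt}\ell_z(v_t)=z\ell_z(v_t)-\chi(z)v(t)-\sin y(t),$$
where the first expression means $\chi'(z)$ if $z'=z$.

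We use the mean angle $\theta$, the complex amplitude $Z$ and the stable component $u$ as coordinates:
$$\theta=y+\frac{\ell_0(v_t)}b,\qquad Z=r\ell_\lambda(v_t),\qquad u=v_t-\operatorname{Re}(\lambda Ze^{\lambda\cdot}).$$
Here $u$ belongs to the real Banach space $S=\ker\ell_\lambda$. With $\eta=-\ell_0/b$,

$$y=\theta+\operatorname{Re}Z+\eta(u),\qquad \dot\theta=\Omega-\frac{\sin y}{b},\qquad \dot Z=\lambda Z-r\sin y.\tag{8}$$

Let $U(t)$ be the linear semigroup on $S$. It decays exponentially, uniformly for $\tau$ near $\tau_*$. Indeed, once the delay is rescaled to one, the solution operator at a fixed time and the spectral projection are norm continuous in $\tau$. We equip $S$ with a uniformly equivalent norm in which $\|U(T)\|\le\gamma<1$.

Since the sine is bounded, there is a constant $C_u$ such that every solution eventually satisfies $\|u\|\le C_u$. The same bound holds on every compact invariant set. In both situations,

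$$\dot y=\operatorname{Re}(\lambda Z)+O(1).\tag{9}$$

As a solution of the homogeneous linear equation, $g$ has coordinates $\theta=1/b$, $Z=re^{\lambda t}$ and, for $t>\tau$, $u=(\dot g_s)_t$. Put $d=(T-\tau)/2>0$ and $u^\sharp=(\dot g_s)_{T-d}\in S$. Then

$$\eta(U(t)u^\sharp)=g_s(T-d+t),\qquad t\ge0.\tag{10}$$

Finally, let
$$\zeta=(1+i\mu/\omega)e^{-\lambda d},\qquad p(t)=\operatorname{Re}(\zeta e^{\lambda t}).$$
On $J=[0,T+d/2]$, the only critical point of $p$ is $d$. There $p(d)=1$ and $\ddot p(d)=-|\lambda|^2$.

For $\sigma=\pm1$, consider the section
$$\Sigma_\sigma=\{Z=\sigma\zeta A,\ A>0\},$$
with coordinates $x=(\vartheta,A,u)$, where $\vartheta=\theta+\Omega d$. By (8), solutions of large amplitude cross $\Sigma_+$ and $\Sigma_-$ alternately and transversally. Our small parameter is
$$\varepsilon=A^{-1/2}.$$

## III. Bifurcation Analysis

### A. The Amplitude Equation

Put $\varpi(A)=A^{-3/4}+\min\{1,|\mu|A\}$. We call a $C^1$ function $E(\vartheta,A,u)$ *negligible* if

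$$\|E\|+\|\partial_\vartheta E\|+\|\partial_AE\|\le C\varepsilon(\varpi(A)+\|u\|),\qquad \|\partial_uE\|\le C\varepsilon.\tag{11}$$

**Theorem III.1 (Return Map at Large Amplitude).** *Let $2\nu\notin\mathbb Z$. For $\tau$ near $\tau_*$, large $A$ and $u$ in any fixed ball, a coordinate change $x\mapsto x+O_\infty(\varepsilon)$ brings the return map of $\Sigma_+$ to the form*

$$\begin{aligned}\vartheta^+&=\vartheta+2\alpha+\varepsilon^2n_1(A)+E_1,\\ A^+&=A+D(A)+E_2,\\ u^+&=U(2T)u+\varepsilon^2n_3(A)+E_3.\end{aligned}\tag{12}$$

*Here $n_1,n_3=O_1(1)$, the $E_j$ are negligible, and*

$$D(A)=(e^{2\mu T}-1)A+\beta\,\frac{\cos2A}{A}.\tag{13}$$

*The coefficient $\beta$ is continuous in $\tau$, with*

$$\beta(\tau_*)=-\frac{4\pi\tau_*K(\nu)}{\omega_*^2|\chi'(i\omega_*)|^2}.\tag{14}$$

The proof is given in the Appendix. A *section point* of a solution means a point of its orbit in $\Sigma_+$, written in the coordinates of (12).

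**Lemma III.1 (Size of the Stable Component).** *Let $2\nu\notin\mathbb Z$. There is $A_1$ such that, for $\tau$ near $\tau_*$, every sufficiently late section point of any solution satisfies*
$$A>A_1\quad\Longrightarrow\quad\|u\|\le\varpi(A).$$
*On a compact invariant set, this holds for all section points.*

*Proof.* We may assume $\|u\|\le C_u+1$. Put $V=\|u\|/\varpi(A)$. By (12),
$$\varpi(A^+)/\varpi(A)=1+O(|\mu|+\varepsilon^3).$$
Since $\varepsilon^2\le\varepsilon^{1/2}\varpi$, there are $\gamma_1<1$ and $A_0$ such that
$$V^+-\tfrac12\le\gamma_1(V-\tfrac12),\qquad A^+\le2A\qquad\text{for }A\ge A_0.$$

Consider a maximal run of consecutive section points with $A\ge A_0$. If it is entered from below, its first point has $A\le2A_0$ and $V\le CA_0^{3/4}$. Hence $V\le1$ after a fixed number $j_0$ of steps. Until then, $A\le A_1:=2^{j_0+1}A_0$.

Only the first run of a solution can start otherwise, and it eventually either ends or has $V\le1$. On a compact invariant set, a run not entered from below is infinite in the past. Since $V$ is bounded along it, $V\le1/2$ throughout. ∎

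### B. Invariant Tori

**Lemma III.2 (Invariant Circle).** *Let $M$ be an operator on a Banach space with $\|M\|\le\gamma<1$. Put $\kappa=(1-\gamma)/8$, and let $0<h\le\kappa$. On the box $\vartheta\in\mathbb S^1$, $|s|\le1$, $\|V\|\le1$, consider*
$$\vartheta^+=\vartheta+\alpha_0+hN_1,\qquad s^+=(1\pm h)s+hN_2,\qquad V^+=MV+N_3.$$
*Suppose the $N_j$ are bounded by $\kappa$ and are $\kappa$-Lipschitz in the maximum metric.*

*Then the interior of the box contains an invariant Lipschitz graph over $\mathbb S^1$, on which the map is an orientation preserving homeomorphism. Every orbit that stays in the box converges to this circle. For the minus sign, the box is forward invariant and the circle is attracting. For the plus sign, the circle is unstable.*

*Proof.* Let $\Gamma=(\Gamma_s,\Gamma_V)$ be a $1$-Lipschitz graph in the box, and evaluate the $N_j$ on it. Then $\Theta=\mathrm{id}+\alpha_0+hN_1$ is a circle homeomorphism whose inverse has Lipschitz constant at most $(1-h\kappa)^{-1}$. Define
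$$\tilde\Gamma_V=(M\Gamma_V+N_3)\circ\Theta^{-1},\qquad \tilde\Gamma_s=\begin{cases}((1-h)\Gamma_s+hN_2)\circ\Theta^{-1}&\text{for }-,\\ (\Gamma_s\circ\Theta-hN_2)/(1+h)&\text{for }+.\end{cases}$$
For these three expressions, the supremum, the Lipschitz constant in $\vartheta$ and the Lipschitz constant in $\Gamma$ are bounded, respectively, by
$$\frac{\gamma+\kappa}{1-h\kappa},\qquad\frac{1-h+h\kappa}{1-h\kappa},\qquad\frac{1+2h\kappa}{1+h}.$$
All three numbers are less than one. The contraction principle gives an invariant graph. Its fixed point equations imply $|\Gamma_s|,\|\Gamma_V\|\le1/8$.

The deviation $e=(s,V)-\Gamma(\vartheta)$ satisfies
$$|e_s^+-(1\pm h)e_s|\le\tfrac h4\|e\|,\qquad \|e_V^+\|\le(\gamma+2\kappa)\|e\|\le(1-h)\|e\|.$$
For the minus sign, the box maps into itself and $e$ contracts.

For the plus sign, the condition $|e_s|=\|e\|>0$ persists and forces exponential growth until the orbit leaves the box. An orbit that stays in the box therefore has $\|e\|=\|e_V\|$ at every step, and so it converges. ∎

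Our genericity assumption is

$$2\nu\notin\mathbb Z\qquad\text{and}\qquad K(\nu)\ne0.\tag{H}$$

Proposition III.1 will show that it excludes only a discrete set of torques. Define the *amplitude shells* $\mathcal S_n=\{n\pi<|Z|<(n+1)\pi\}$, and put

$$R(\tau)=\left(\frac{2\tau_*|K(\nu)|}{\omega_*^3\,|\tau-\tau_*|}\right)^{1/2},\qquad R(\tau_*)=\infty.\tag{15}$$

**Theorem III.2 (Coexisting Tori).** *Assume (H) and fix $\delta\in(0,1)$. There are an integer $n_0$ and a neighborhood of $\tau_*$ in which the following hold.*

*(i) Every shell $\mathcal S_n$ with $n_0\le n\le(1-\delta)R(\tau)/\pi$ contains an attracting invariant torus and an unstable invariant torus.*

*(ii) Every solution with $n_0\pi\le|Z(t)|\le(1-\delta)R(\tau)$ for all large $t$ converges to one of these tori.*

*(iii) If $\tau\ne\tau_*$, every compact invariant set lies in $\{|Z|<(1+\delta)R(\tau)\}$.*

*In particular, infinitely many attracting tori coexist at $\tau=\tau_*$. At that delay, the two tori in $\mathcal S_n$ satisfy*
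$$|Z|=n\pi+\frac\pi4+o(1)\qquad\text{and}\qquad|Z|=n\pi+\frac{3\pi}4+o(1)$$
*as $n\to\infty$. The outer one attracts if $K(\nu)>0$, and the inner one if $K(\nu)<0$.*

*Proof.* Constants in this proof may depend on $\delta$.

*Step 1: zeros of the drift.* Write
$$D(A)=\frac\beta A\Psi(A),\qquad\Psi(A)=\cos2A\pm\frac{A^2}{\tilde R^2},\qquad\tilde R^2=\left|\frac{\beta}{e^{2\mu T}-1}\right|,$$
with $\tilde R=\infty$ at $\tau_*$. By (5) and (14), $\tilde R/R\to1$ as $\tau\to\tau_*$.

Consider large $A\le(1-\delta/2)\tilde R$. In this range $|\mu|A=O(\varepsilon^2)$, so $\varpi=\varepsilon^{3/2}(1+o(1))$. The term $A^2/\tilde R^2$ is at most $(1-\delta/2)^2$, and its derivative is at most $2/A$.

Consequently, each interval $(j\pi/2,(j+1)\pi/2)$ in this range contains exactly one zero $\bar A$ of $\Psi$. Its distance from the endpoints and $|\Psi'(\bar A)|$ are bounded below. The signs of $\Psi'(\bar A)$ alternate. Moreover, $|\Psi(A)|$ is at least a constant times the distance from $A$ to the nearest zero.

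*Step 2: tori.* Fix such a zero, put $\bar\varepsilon=\bar A^{-1/2}$, and introduce the box
$$A=\bar A+\bar\varepsilon^{1/4}s,\qquad u=2\bar\varepsilon^{3/2}V,\qquad |s|,\|V\|\le1.$$
The number $h=|D'(\bar A)|$ is comparable to $\bar\varepsilon^2$, and $D''=O(\bar\varepsilon^2)$. In these variables, (11) and (12) give
$$\begin{aligned}\vartheta^+&=\vartheta+\alpha_0+hO_1(\bar\varepsilon^{1/4}),\\ s^+&=(1+D'(\bar A))s+hO_1(\bar\varepsilon^{1/4}),\\ V^+&=U(2T)V+O_1(\bar\varepsilon^{1/2}),\end{aligned}$$
with a constant $\alpha_0$. For large $\bar A$, Lemma III.2 gives an invariant circle. It is attracting if $D'(\bar A)<0$ and unstable otherwise.

Follow this circle for one return. If two of the resulting orbit segments meet strictly between returns, they have the same next section point. They then start at the same point, since the circle map is injective. Their union is thus the mapping torus of an orientation preserving circle homeomorphism, hence a torus. It inherits the stability properties of the circle.

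On this torus $|Z|=\bar A+O(\bar\varepsilon^{1/4})$, so it lies in one shell. This proves (i). At $\tau_*$ the zeros are $\pi/4+j\pi/2$, and $D'(\bar A)$ has the sign of $K(\nu)\sin2\bar A$. This gives the last assertions of the theorem.

*Step 3: convergence.* By Lemma III.1, late section points in the range of Step 1 satisfy
$$A^+-A=D(A)+O(\varepsilon^{5/2}).$$
Such a point belongs to a box whenever its amplitude lies in the amplitude interval of that box.

Outside these intervals, $|D|\ge\varepsilon^{9/4}/C$. The amplitude therefore moves monotonically away from the unstable boxes and towards the attracting ones. Its steps are $O(\varepsilon^2)$, so it cannot jump over a box. The orbit either stays in an unstable box or enters an adjacent attracting box. Lemma III.2 proves (ii).

*Step 4: the outer bound.* For $A\ge(1+\delta/4)\tilde R$, the drift $D$ has the sign of $\mu$, and $|D|\ge|\mu|A/C$. On a compact invariant set, Lemma III.1 gives
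$$E_2=O(\varepsilon\varpi)=O(\varepsilon^{1/2}|\mu|A).$$
Thus $A^+-A$ has the sign of $\mu$.

Suppose the set reaches $|Z|\ge(1+\delta)R$. For $\tau$ close to $\tau_*$, it then has a section point of maximal amplitude $A\ge(1+\delta/2)\tilde R$. If $\mu>0$, the successor of this point has larger amplitude. If $\mu<0$, its predecessor does. Both contradict maximality, which proves (iii). ∎

**Corollary III.1 (Scaling Law).** *Assume (H). Let $N(\tau)$ be the number of shells that contain an attracting torus. Let $v_{\max}(\tau)$ be the supremum of $|\dot y|$ over all compact invariant sets. As $\tau\to\tau_*$ from either side,*
$$N(\tau)\sim\frac1\pi\sqrt{\frac{2\tau_*|K(\nu)|}{\omega_*^3|\tau-\tau_*|}},\qquad v_{\max}(\tau)\sim\sqrt{\frac{2\tau_*|K(\nu)|}{\omega_*|\tau-\tau_*|}}.$$

*Proof.* Combine (i), (iii) and (9), and let $\delta\to0$. ∎

For comparison, using only $|\sin y|\le1$ in (8) gives the weaker bound $v_{\max}=O(|\tau-\tau_*|^{-1})$.

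**Corollary III.2 (Boundedness of the Frequency).** *Assume (H).*

*(i) For $\tau<\tau_*$, there is a common bound on $\limsup_{t\to\infty}|\dot y(t)|$ for all solutions.*

*(ii) For $\tau=\tau_*$, every solution has bounded $\dot y$ on $t\ge0$, but there is no such common bound.*

*(iii) For $\tau>\tau_*$, the norm of $\dot y_t$ grows exponentially for a nonempty open set of initial states.*

*Proof.* In (i), equation (4) is an exponentially stable linear equation with bounded input.

In (ii), an unbounded frequency would produce arbitrarily late section points of arbitrarily large amplitude. By Step 3 above, the solution would then converge to a torus, a contradiction. The tori themselves exclude a common bound.

In (iii), $\mu>0$ and $\frac d{dt}|Z|\ge\mu|Z|-|r|$. Take $|Z(0)|>|r|/\mu$. ∎

**Remark III.1 (Motion on the Tori).** Each return takes time $2T+O(\varepsilon^3)$ and advances $\vartheta$ by $2\alpha+O(\varepsilon^2)$. The mean of $\dot y$ on the tori in $\mathcal S_n$ is therefore $\Omega+O(1/n)$. We do not decide whether an individual torus is quasiperiodic or phase locked.

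### C. Admissible and Resonant Torques

**Proposition III.1 (Validity of the Assumption).**

*(i) For all $0<a<\tilde a$, condition (H) fails for only finitely many $w$ in each bounded interval.*

*(ii) If $a/\tilde a=2/5$, then (H) is equivalent to $2\nu\notin\mathbb Z$. In particular, (H) holds for the parameters (2).*

*Proof.* We work at $\tau=\tau_*$. Lemma II.1 and the characteristic equation give

$$|r_k|\le\frac{2\tau_*}{(2\pi k)^2},\qquad e^{\tau_*\operatorname{Re}\lambda_k}=\frac{\tilde a}{|\lambda_k+a|}\le\frac{\tilde a\tau_*}{2\pi k}\qquad(k\ge1).\tag{16}$$

(i) The coefficients in (7) decay exponentially, so $K$ is real analytic. It suffices to show that they do not all vanish. By (6),
$$\sum_{j\ge0}g_s((2j+1)T)X^j=\frac12\sum_{k\ge1}\left(\frac{r_ke^{\lambda_kT}}{1-e^{2\lambda_kT}X}+\frac{\bar r_ke^{\bar\lambda_kT}}{1-e^{2\bar\lambda_kT}X}\right).$$
The right side is meromorphic in $\mathbb C$, and poles belonging to different $k$ have different moduli. If it vanished identically, every $e^{2\lambda_kT}$ would be real. All the numbers $s_k=\tau_*\operatorname{Im}\lambda_k$ would then lie in $(\omega_*\tau_*/2)\mathbb Z$.

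In the notation of Lemma II.1, $x_k=\log(q/|z_k|)$ is eventually negative and is $o(s_k)$. Since $\cot s_k=-x_k/s_k$, the sequence $s_k-2\pi k$ tends to $\pi/2$ and is eventually different from $\pi/2$.

On the other hand, $s_{k+1}-s_k$ would converge to $2\pi$ within a lattice, and would therefore eventually equal $2\pi$. Then $s_k-2\pi k$ would be eventually constant, a contradiction.

(ii) Since $\tau_*<T<2\tau_*$, the method of steps gives
$$ag(T)=1-e^{-aT}-\frac{\tilde a}a\left[1-e^{-a(T-\tau_*)}\bigl(1+a(T-\tau_*)\bigr)\right].$$
By (5) and (6),
$$ag_s(T)=ag(T)-\frac ab-\frac{2a\tau_*}{(1+a\tau_*)^2+(\omega_*\tau_*)^2}.$$
For $a/\tilde a=2/5$ we have, to six decimals,
$$\omega_*\tau_*=1.982313,\qquad a\tau_*=0.865152,\qquad aT=1.371103.$$
The three terms above are $0.51614$, $0.28571$ and $0.23356$, each to within $10^{-5}$. Thus $ag_s(T)<-0.0031$.

Also $(\tilde a\tau_*/2\pi)^{T/\tau_*}<0.19$, so (16) gives $|g_s(mT)|\le\tau_*(0.19)^m/12$. For odd $m$ we have $|\cos mx|\le m|\cos x|$. Hence
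$$a\,|K(\nu)-g_s(T)\cos\pi\nu|\le\frac{a\tau_*}{12}\sum_{m=3,5,\dots}m(0.19)^m|\cos\pi\nu|\le0.0016\,|\cos\pi\nu|.$$
It follows that $K(\nu)\ne0$ whenever $\cos\pi\nu\ne0$. For (2), $\nu=800/(7\sqrt{21})$ is irrational. ∎

Resonant torques must indeed be excluded from the scaling law. For integer $\nu$, the amplitude is already selected at first order.

**Proposition III.2 (Integer Resonance).** *Let $\nu\in\mathbb Z$. At $\tau=\tau_*$, equation (1) has infinitely many limit cycles on the cylinder. As $\tau\to\tau_*$, it has at least $(4/\pi-o(1))R_0(\tau)$ limit cycles, with amplitudes reaching $(1-o(1))R_0(\tau)$, where*
$$R_0(\tau)=\left(\sqrt{\frac8\pi}\,\frac{\tau_*}{\omega_*^2|\tau-\tau_*|}\right)^{2/3}.$$

*Proof.* We use Lemma V.2 of the Appendix, which requires no nonresonance assumption. Fix $\delta\in(0,1)$ and an integer $l\ge2$. For large $\bar A\le(1-\delta)R_0$, put $\bar\varepsilon=\bar A^{-1/2}$ and consider
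$$\bar A\le A\le\bar A+l\pi,\qquad u=\bar\varepsilon^{1/2}V,\qquad\|V\|\le1.$$
Here $\mu$ and $\alpha-\pi\nu$ are $O(\bar\varepsilon^3)$. Set
$$\psi_+=\vartheta+A-\pi/4,\qquad\psi_-=\vartheta+\pi\nu-A+\pi/4.$$
By Lemma V.2, the fixed point equations of $P_-\circ P_+$ become
$$\sin\psi_\pm=\pm s_0+O_1(\bar\varepsilon^{1/2}),\qquad (I-U(2T))V=O_1(\bar\varepsilon^{1/2}),$$
where $s_0=\mu T\bar A^{3/2}/(c\rho)$, with $c,\rho$ as defined in the Appendix. By (5), $|s_0|=(\bar A/R_0)^{3/2}(1+o(1))$ stays below one. At $\tau_*$ we have $s_0=0$.

Without the error terms, there are four uniformly nondegenerate solutions in each half-open amplitude interval of length $\pi$. By the inverse function theorem, at least $4(l-1)$ of them persist as nondegenerate fixed points inside the window. They give distinct limit cycles. Sum over disjoint windows, then let $l\to\infty$ and $\delta\to0$. ∎

## IV. Conclusions

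If delayed damping dominates and the torque avoids a discrete set, the swing equation has infinitely many attracting tori at the delay where the uniform bound on its frequency is lost. Nearby delays retain a finite part of this family, whose extent is given by (15). In particular, any prescribed number of attractors coexist throughout some open interval of delays.

The result is asymptotic in the amplitude, and we have not estimated $n_0$. For the weak damping (2), a single kick changes the mean angle by up to about $500A^{-1/2}$. The tori constructed here then lie far outside the range in which (1) describes a generator. Half-integer $\nu$, the remaining zeros of $K$, and the detailed dynamics near $|Z|=R(\tau)$ are not treated.

## V. Appendix

We prove Theorem III.1. Write $\|q\|_{\rm Lip}=\sup_J|q|+\operatorname{Lip}q$, and put
$$B=A-\frac\pi4,\qquad c=\frac{\sqrt{2\pi}}{|\lambda|},\qquad\rho=e^{\mu T}\operatorname{Re}r,\qquad k_\sigma=\left(\frac1b,\ \sigma\rho,\ u^\sharp\right).$$

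**Lemma V.1 (Oscillatory Integrals).** *For large $A$, Lipschitz $q$ and $t\in J$,*

$$\left|\int_0^tq(s)e^{i\sigma Ap(s)}ds-c\varepsilon e^{i\sigma B}q(d)\mathbf 1_{t>d}\right|\le C\|q\|_{\rm Lip}\left(\frac{\varepsilon^2}{\varepsilon+|t-d|}+\varepsilon^{3/2}\right).\tag{17}$$

*Proof.* Let $Q(t)$ be the difference inside the absolute value for $q=1$. We claim that
$$|Q(t)|\le\frac{C\varepsilon^2}{\varepsilon+|t-d|}.$$
For $t\le d-\varepsilon$, integrate by parts using $|\dot p(s)|\ge|s-d|/C$. At the right endpoint of $J$, the stationary phase formula [14, Chapter VIII] gives $Q=O(A^{-1})$. Integration by parts from that endpoint proves the claim for $t\ge d+\varepsilon$. The remaining interval has length $2\varepsilon$, which completes the claim.

For general $q$, the difference equals $q(t)Q(t)-\int_0^t\dot qQ$. Finally,
$$\int_J|Q|=O(\varepsilon^2\log(1/\varepsilon))=O(\varepsilon^{3/2}).\qquad∎$$

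**Lemma V.2 (Half Turn).** *For $\tau$ near $\tau_*$, large $A$ and $u$ in any fixed ball, the first-hit map $P_\sigma:\Sigma_\sigma\to\Sigma_{-\sigma}$ is $C^1$ and satisfies*

$$P_\sigma(x)=(\vartheta+\alpha,\ e^{\mu T}A,\ U(T)u)+f_\sigma(x)+O_1(\varepsilon^{5/2}).\tag{18}$$

*Here $f_\sigma(x)=\operatorname{Im}(e^{i\vartheta}F_\sigma(A,u))$, and*

$$F_\sigma(A,u)=-c\varepsilon k_\sigma e^{i(\sigma B+\eta(U(d)u))}+O_\infty(\varepsilon^{3/2}).\tag{19}$$

*Proof.* The solution starting at $x$ has the form $y=y^0+\xi$, where
$$y^0(t)=\vartheta+\Omega(t-d)+\sigma Ap(t)+\eta(U(t)u),\qquad \xi(t)=-\int_0^tg(t-s)\sin y(s)\,ds.$$
Let $\partial$ denote a derivative with respect to $x$ in a unit direction.

*Step 1: the correction $\xi$.* The functions $\xi$ and $\partial y^0$ are bounded in Lipschitz norm. By Gronwall's inequality, so is $\partial\xi$. Thus $e^{iy}$ and $e^{iy}\partial y$ both have the form $qe^{i\sigma Ap}$ with $\|q\|_{\rm Lip}=O(1)$.

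The function $\dot g$ is Lipschitz on bounded subintervals of $[0,\infty)$. We may therefore apply (17) to
$$\dot\xi(t)=-\int_0^t\dot g(t-s)\sin y(s)\,ds$$
and to its $\partial$-derivative, extending the weight constantly beyond $s=t$. Both are $O(\varepsilon)$ on $J$. For $t\le d$, only the error term of (17) remains, and we integrate it over $[0,d]$. This gives

$$\|\xi\|_{\rm Lip}+\|\partial\xi\|_{\rm Lip}=O(\varepsilon),\qquad|\xi(d)|+|\partial\xi(d)|=O(\varepsilon^{3/2}).\tag{20}$$

*Step 2: the hitting time.* By (8),
$$Z(t)=\sigma\zeta e^{\lambda t}(A+W(t)),\qquad W(t)=-\frac{\sigma r}\zeta\int_0^te^{-\lambda s}\sin y(s)\,ds.$$
Uniformly in $t$, we have $W=O_1(\varepsilon)$ and $\dot W=O_1(1)$ as functions of $x$. The hitting time solves
$$\omega t_1+\arg(1+W(t_1)/A)=\pi.$$
The implicit function theorem gives $t_1=T+O_1(\varepsilon^3)$. In particular $t_1>\tau$, so $P_\sigma$ is $C^1$.

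For $t$ near $T$ and $s\in[-\tau,0]$, the stable component is
$$u(t)(s)=(U(t)u)(s)+\dot\xi(t+s)-\operatorname{Re}\bigl(\sigma\lambda\zeta e^{\lambda(t+s)}W(t)\bigr).$$
Its time derivative is $O_1(1)$. Indeed, $\dot U(t)$ is bounded for these $t$, and $\ddot\xi=-a\dot\xi-\tilde a\dot\xi(\cdot-\tau)-\sin y$. Likewise $\dot\theta=O_1(1)$. Evaluating $\theta,W,u$ at $T$ instead of $t_1$ therefore costs $O_1(\varepsilon^3)$.

The new amplitude is
$$e^{\mu t_1}|A+W(t_1)|=e^{\mu T}\Bigl(A+\operatorname{Re}\bigl[(1+i\mu/\omega)W(T)\bigr]\Bigr)+O_1(\varepsilon^3).$$
Consequently,
$$P_\sigma(x)=(\vartheta+\alpha,e^{\mu T}A,U(T)u)-\mathcal I_\sigma[\sin y]+O_1(\varepsilon^3),$$
where
$$\mathcal I_\sigma[f]=\left(\frac1b\int_0^Tf(t)\,dt,\ \ \sigma e^{\mu T}\int_0^T\operatorname{Re}(re^{\lambda(d-t)})f(t)\,dt,\ \ \mathcal J[f]\right)$$
and
$$\mathcal J[f](s)=\int_0^{T+s}\dot g(T+s-t)f(t)\,dt-\int_0^T\operatorname{Re}(\lambda re^{\lambda(T+s-t)})f(t)\,dt.$$
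The function $\mathcal J[f]$ lies in $S$, since it is the stable component of the linear response to $f$.

*Step 3: replacing $y$ by $y^0$.* All weights in $\mathcal I_\sigma$ are uniformly Lipschitz. All upper limits are at least $T-\tau=2d$. At $t=d$, the weights combine to $k_\sigma$. Hence (17) gives

$$\mathcal I_\sigma[qe^{i\sigma Ap}]=c\varepsilon e^{i\sigma B}q(d)k_\sigma+O(\varepsilon^{3/2}\|q\|_{\rm Lip}).\tag{21}$$

By (20), both $e^{iy}-e^{iy^0}$ and its $\partial$-derivative have the form $qe^{i\sigma Ap}$ with $\|q\|_{\rm Lip}=O(\varepsilon)$ and $q(d)=O(\varepsilon^{3/2})$. Thus
$$\mathcal I_\sigma[\sin y-\sin y^0]=O_1(\varepsilon^{5/2}).$$
This proves (18) with $F_\sigma=-\mathcal I_\sigma[e^{i(y^0-\vartheta)}]$.

Formula (21) also gives the value in (19). Each derivative in $A$ or $u$ inserts a factor $i\sigma p(t)$ or $i\eta(U(t)u')$. At $t=d$, these are exactly the factors obtained by differentiating the exponential in (19). Derivatives of $\varepsilon$ are $O(\varepsilon^3)$. Applying (21) to each derivative proves (19). ∎

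**Proof of Theorem III.1.** Put $L=\operatorname{diag}(1,1,U(T))$, and let
$$\Lambda x=(\vartheta+\alpha,e^{\mu T}A,U(T)u).$$
We seek coordinate changes $\Phi_\sigma=\mathrm{id}+H_\sigma$ with
$$H_\sigma=H_\sigma^1+H_\sigma^2,\qquad H_\sigma^j=\operatorname{Im}\bigl(e^{ij\vartheta}X_\sigma^j(A)\bigr),\qquad X_\sigma^j=O_\infty(\varepsilon^j),$$
and functions $m_\sigma(A)=O_\infty(\varepsilon^2)$ such that

$$P_\sigma\circ\Phi_\sigma=\Phi_{-\sigma}\circ(\Lambda+m_\sigma)+\text{negligible terms}.\tag{22}$$

*Step 1: the equations for $H_\sigma$.* Terms $O_1(\varepsilon^{5/2})$ and $\mu O_1(\varepsilon)$ are negligible. By (19), all derivatives of $f_\sigma$ are $O(\varepsilon)$. Taylor's formula shows that, up to negligible terms, the left side of (22) is
$$\Lambda x+LH_\sigma+f_\sigma(\vartheta,A,0)+f_\sigma'(\vartheta,A,0)H_\sigma^1,$$
where the prime denotes the derivative in $x$. Up to negligible terms, the right side is
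$$\Lambda x+m_\sigma+H_{-\sigma}(\vartheta+\alpha,A).$$
Here, replacing $e^{\mu T}A$ by $A$ inside $H_{-\sigma}$ costs $O_1(\varepsilon\min\{1,|\mu|A\})$.

For a given harmonic $\operatorname{Im}(e^{ij\vartheta}C_\sigma)$, $j=1,2$, we must solve
$$e^{ij\alpha}X_{-\sigma}^j-LX_\sigma^j=C_\sigma.$$
The solution is

$$X_\sigma^j=(e^{2ij\alpha}-L^2)^{-1}\bigl(e^{ij\alpha}C_{-\sigma}+LC_\sigma\bigr).\tag{23}$$

The inverses are uniformly bounded near $\tau_*$ because $2\nu\notin\mathbb Z$ and $\|U(T)\|\le\gamma<1$.

*Step 2: the first harmonic.* Take $j=1$ and $C_\sigma=F_\sigma(A,0)$ in (23). This removes $f_\sigma(\vartheta,A,0)$ exactly.

Define the linear functional
$$Y_\sigma(\vartheta,A,u)=\vartheta+\sigma A+\eta(U(d)u),$$
and extend it complex linearly. Equations (19) and (23) give
$$Y_\sigma X_\sigma^1=-c\varepsilon\bigl(G_oe^{-i\sigma B}+G_ee^{i\sigma B}\bigr)+O_\infty(\varepsilon^{3/2}),$$
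where
$$G_o=e^{i\alpha}Y_\sigma(e^{2i\alpha}-L^2)^{-1}k_{-\sigma},\qquad G_e=Y_\sigma(e^{2i\alpha}-L^2)^{-1}Lk_\sigma.$$
Both numbers are independent of $\sigma$. Expanding the resolvent on $S$ and using (10), we obtain

$$G_o=\frac{1/b-\rho}{2i\sin\alpha}+\sum_{m=1,3,5,\dots}g_s(mT)e^{-im\alpha}.\tag{24}$$

The first term is purely imaginary. The series converges uniformly near $\tau_*$. Hence $\operatorname{Re}G_o$ is continuous in $\tau$ and equals $K(\nu)$ at $\tau_*$.

*Step 3: the quadratic term.* By (19),
$$f_\sigma'(\vartheta,A,0)H_\sigma^1=c^2\varepsilon^2k_\sigma\cos(\vartheta+\sigma B)\operatorname{Im}\Bigl[e^{i\vartheta}\bigl(G_oe^{-i\sigma B}+G_ee^{i\sigma B}\bigr)\Bigr]+O_1(\varepsilon^{5/2}).$$
The leading expression is the sum of a second harmonic in $\vartheta$ and the mean

$$m_\sigma(A)=\tfrac12c^2\varepsilon^2k_\sigma\operatorname{Im}\bigl(G_e+G_oe^{-2i\sigma B}\bigr).\tag{25}$$

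Removing the second harmonic by (23) with $j=2$ establishes (22).

*Step 4: composition.* For large $A$, the maps $\Phi_\sigma$ are diffeomorphisms onto their images. Their inverses have bounded first and second derivatives. Thus
$$\Phi_{-\sigma}^{-1}\circ P_\sigma\circ\Phi_\sigma=\Lambda+m_\sigma+\text{negligible terms}.$$

Compose these maps for $\sigma=+1$ and $\sigma=-1$. The intermediate amplitude is comparable to $A$. The intermediate stable component and its $(\vartheta,A)$-derivatives are $O(\|u\|+\varpi)$. By the chain rule, the errors remain negligible. The return map is therefore
$$\Lambda\circ\Lambda+Lm_+(A)+m_-(A)+\text{negligible terms},$$
which has the form (12).

In the amplitude component of $Lm_++m_-$, the terms containing $G_e$ cancel. What remains is
$$\tfrac12c^2\varepsilon^2\rho\operatorname{Im}\bigl[G_o(e^{-2iB}-e^{2iB})\bigr]=c^2\rho\,(\operatorname{Re}G_o)\,\frac{\cos2A}A.$$
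This proves (13) with $\beta=c^2\rho\operatorname{Re}G_o$. Equations (5) and (24) give (14). ∎
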